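\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ox}{\otimes}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{Perfectly private coding\\ for classical-quantum wiretap channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter's ``pretty strong'' converse [arXiv:1601.06611] concerns degraded classical-quantum-quantum (cqq-)wiretap channels over a triangle of transmission errors $\epsilon$ and privacy errors $\delta$. We ask what happens on the edge $\delta=0$, where the eavesdropper must learn exactly nothing. A different capacity appears there, which depends on her signal states only through their linear relations.

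If the convex hull of these states is a simplex, as it is for three input letters or a one-bit eavesdropper, we prove an exponential strong converse at this capacity. If in addition the receiver sees a function of the input, the capacity is a single-letter conditional min-entropy. For any receiver of classical capacity $C$, one sequence of codes achieves rate $C-\log r$ with zero leakage against all stationary memoryless eavesdroppers whose states span at most $r$ dimensions. On a non-empty open set of degraded channels with three inputs and a one-bit eavesdropper, the regularized mutual information formula is attained at no finite block length. For a noiseless receiver and a regular pentagon of equatorial qubit states, the capacity drops from $\log\frac52$ to $\log\sqrt5$, with a strong converse. For general non-simplicial channels the strong converse remains open.
\end{abstract}

\section{Introduction}
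Shannon called a cipher perfect if the cryptogram is independent of the message~\cite{Shannon49}. The theory of the wiretap channel, classical~\cite{Wyner,CK} and quantum~\cite{Devetak,CWY}, dispenses with his secret key, but settles for approximate independence. How much that approximation matters is the subject of strong converses. Hayashi, Tyagi and Watanabe~\cite{HTW} treated degraded classical channels. Winter~\cite{Winter} showed that for degraded cqq-channels the private capacity $P(W)$ bounds the rate whenever $\epsilon+2\delta<1$. Exponential strong converses at $P(W)$, for a joint error criterion, have since been proved by Wilde~\cite{Wilde} for degradable quantum channels, and without degradability by Beigi and Tomamichel~\cite{BT} and by Cheng, Hirche and Tomamichel~\cite{CHT}.

These results show that a large leakage gains nothing. They do not say what is lost if no leakage is allowed. The triangle in~\cite[Thm.~2]{Winter} includes the edge $\delta=0$, and the inequality proved there holds on it. However, the accompanying identification of the limiting rate with $P(W)$ needs positive errors. If Eve's states are linearly independent, for instance, perfect privacy forces the input itself to be independent of the message. This obstruction is known from work on data disclosure by Calmon, Makhdoumi and M\'edard~\cite{CMM} and by Rassouli and G\"und\"uz~\cite{RG}, who reduce the classical single-use problem to a linear program. A non-stochastic notion of exact secrecy was studied by Wiese \emph{et al.}~\cite{Wiese}.

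Here we ask what the capacity on this edge is, whether it has a strong converse of its own, and whether degradedness still removes the need for regularization. When Eve's states have a simplex as their convex hull, we obtain a capacity formula in terms of an \emph{unsmoothed} min-entropy, together with a strong converse (Theorems~\ref{thm:strong} and~\ref{thm:det}). We solve one non-simplicial example, in which Lov\'asz's number appears (Theorem~\ref{thm:pentagon}). We then show that perfect privacy can be achieved knowing only Eve's dimension (Theorem~\ref{thm:universal}), and that for some degraded channels no finite block length suffices (Theorem~\ref{thm:never}).

\section{Perfect privacy and its strong converse}
A cqq-wiretap channel $W$ assigns to each letter $x\in\cX$ a state $\rho_x^{BE}$ shared by Bob and Eve. All alphabets and dimensions are finite, and logarithms are natural. Only the marginals will matter, and we regard them as linear maps on $\mathbb{R}^{\cX}$:
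\[
 W_B(Q)=\sum_x Q(x)\rho_x^B,\qquad W_E(Q)=\sum_x Q(x)\rho_x^E .
\]
The channel is \emph{degraded} if $W_E=\mathcal{D}\circ W_B$ for a cptp map $\mathcal{D}$. We write $K=\ker W_E$, and $C(W_B)$ for the classical capacity of Bob's channel.

An $n$-block code consists of distributions $Q_1,\ldots,Q_M$ on $\cX^n$ and a POVM $(D_u)$ on $B^n$. Its success probabilities are $s_u=\tr W_B^{\ox n}(Q_u)D_u$, with average $\bar s$. As in~\cite{Winter}, errors are purified distances from the ideal states, and $M(n,\epsilon,\delta)$ is the largest size of a code with transmission error at most $\epsilon$ and privacy error at most $\delta$.

Explicitly, the transmission error is $\sqrt{1-F^2}$, where
\[
 F=\frac1M\sum_u\sqrt{s_u},\qquad \bar s\leq F\leq\sqrt{\bar s}.
\]
Thus error $\epsilon$ implies $\bar s\geq1-\epsilon^2$, and the error vanishes as $\bar s\to1$. The privacy error is zero exactly when $W_E^{\ox n}(Q_u)$ does not depend on $u$. We call any family of distributions with this property \emph{perfectly private}, and define
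\[
 P_0(W):=\inf_{\epsilon>0}\liminf_{n\to\infty}\frac1n\log M(n,\epsilon,0).
\]
For comparison, the ordinary private capacity is~\cite{Devetak,CWY}
\begin{equation}\label{eq:P}
 P(W)=\sup_n\frac1n\max_{P_{UX^n}}\bigl[S(U|E^n)-S(U|B^n)\bigr].
\end{equation}
For degraded channels it is attained with $n=1$ and $U=X$; see~\cite[Thm.~1]{Winter}.

The following facts are elementary. The last is the criterion of~\cite{CMM,RG}, adapted to a noisy receiver.

\begin{proposition}\label{prop:basic}
Let $P_0^{(1)}(W)$ be the maximum of $I(U:B)$ over ensembles $\{p(u),Q_u\}$ of perfectly private distributions on $\cX$. Then
\begin{equation}\label{eq:reg}
 P_0(W)=\sup_n\frac1nP_0^{(1)}(W^{\ox n}),
\end{equation}
and the supremum is also the limit, so that $P_0(W^{\ox n})=nP_0(W)$. These quantities depend on $W_E$ only through $K$. Moreover, $P_0(W)>0$ if and only if $K\not\subseteq\ker W_B$.
\end{proposition}

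\begin{IEEEproof}
The maximum exists by Carath\'eodory's theorem and compactness. Products of perfectly private families are perfectly private. This gives superadditivity, and, by coding for the channel $u\mapsto W_B^{\ox n}(Q_u)$~\cite{Holevo,SW}, achievability. Conversely, Fano's inequality and the Holevo bound give
\begin{equation}\label{eq:fano}
 (1-\epsilon^2)\log M(n,\epsilon,0)\leq P_0^{(1)}(W^{\ox n})+\log2 .
\end{equation}

A linear map $\Omega$ vanishing on $K$ factors linearly through $W_E$, so $\Omega^{\ox n}$ factors through $W_E^{\ox n}$. Hence, for every perfectly private family,
\begin{equation}\label{eq:factor}
 \Omega^{\ox n}(Q_u)\ \text{is independent of }u.
\end{equation}
This proves that only $K$ matters, and that $P_0(W)=0$ if $K\subseteq\ker W_B$. Otherwise, take a vector in $K\setminus\ker W_B$. Its entries sum to zero, so it is a multiple of a difference of two distributions. These form a perfectly private pair with distinct outputs for Bob.
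\end{IEEEproof}

\begin{definition}[Simplicial channels]
We call $W$ \emph{simplicial} if the convex hull of the states $\rho_x^E$ is a simplex. Choose one letter for each vertex, forming a set $\cZ\subseteq\cX$. The vertices are linearly independent, so
\[
 \rho_x^E=\sum_{z\in\cZ}V(z|x)\rho_z^E
\]
for a unique classical channel $V$. It has kernel $K$ and acts as the identity on $\cZ$. We denote its output by $Z$.
\end{definition}

Eve's state can be prepared from $Z$, and yet by Eq.~\eqref{eq:factor} perfect privacy against $E$ is equivalent to perfect privacy against $Z$. Every channel with $|\cX|\leq3$ is simplicial. So is every channel with $\rank W_E\leq2$, in particular whenever Eve receives a classical bit. Tensor powers of simplicial channels are simplicial, with $V^{\ox n}$ in place of $V$. Recall that
\[
 H_{\min}(U|Z)=-\log\sum_z\max_uP_{UZ}(u,z).
\]

Our main result replaces Eve's entropy in Eq.~\eqref{eq:P} by this min-entropy, and supplies the strong converse.

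\begin{theorem}\label{thm:strong}
Let $W$ be a simplicial cqq-wiretap channel, degraded or not. Then
\begin{equation}\label{eq:minent}
 P_0(W)=\sup_n\frac1n\sup_{P_{UX^n}}\bigl[H_{\min}(U|Z^n)-S(U|B^n)\bigr].
\end{equation}
Every perfectly private $n$-block code with $\bar s\geq s>0$ obeys
\begin{equation}\label{eq:strong}
 \log M\leq nP_0(W)+2\sqrt{n|B|\log\tfrac2s}+3\log\tfrac4s .
\end{equation}
In particular, $\bar s$ decays exponentially at every rate above $P_0(W)$, and for all $0<\epsilon<1$,
\[
 \lim_{n\to\infty}\frac1n\log M(n,\epsilon,0)=P_0(W).
\]
\end{theorem}

For a deterministic receiver the formula is single-letter, and there is no term of order $\sqrt n$.

\begin{theorem}\label{thm:det}
Let $W$ be simplicial, and let Bob receive a classical function $Y=f(X)$ of the input. Then
\[
 P_0(W)=\max_{P_X}H_{\min}(Y|Z).
\]
More precisely, for fixed $0<\epsilon<1$,
\[
 -\log n-O(1)\leq\log M(n,\epsilon,0)-nP_0(W)\leq O(1),
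\]
with constants depending only on $W$ and $\epsilon$.
\end{theorem}

The next channel is degraded but not simplicial.

\begin{theorem}\label{thm:pentagon}
Let $\cX=\mathbb{Z}_5$, let Bob receive $x$, and let Eve receive the qubit $(\ket0+\zeta^x\ket1)/\sqrt2$, where $\zeta=e^{2\pi i/5}$. For $0\leq\epsilon<1$,
\[
 5^{\lfloor n/2\rfloor}\leq M(n,\epsilon,0)\leq\frac{5^{n/2}}{1-\epsilon^2}.
\]
Thus $P_0(W)=\log\sqrt5$, whereas $P(W)=\log\frac52$.
\end{theorem}

The proofs rest on two lemmas. The first turns random hashing into exact privacy. Pointwise control of Eve's distribution is familiar from R\'enyi resolvability of order infinity~\cite{YuTan}, and completing an approximation by a small residual mixture is a device from exact common information~\cite{KLE}. The simplex is what allows Alice to produce that residual using her own input letters.

\begin{lemma}[Hashing and completion]\label{lem:complete}
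Let $W$ be simplicial, let $(U^n,X^n)$ be i.i.d.\ according to $P_{UX}$, and put $g=e^{-H_{\min}(U|Z)}$. For a uniformly random function $h=(h_1,h_2):\cU^n\to[M]\times[N]$, define the random vectors
\[
 R_{kj}(x^n)=MN\sum_{u^n:\,h(u^n)=(k,j)}P_{UX}^{\ox n}(u^n,x^n).
\]
Let $\eta>0$. Except with probability at most
\begin{equation}\label{eq:fail}
 MN|\cZ|^n(1+\eta)^{-\eta/(MNg^n)},
\end{equation}
there is a perfectly private family of distributions satisfying $Q_{kj}\geq R_{kj}/(1+2\eta)$ for all $k,j$.
\end{lemma}

\begin{IEEEproof}
If $T$ is a sum of independent variables in $[0,1]$, then
\[
 \mathbb{E}(1+\eta)^T\leq e^{\eta\mathbb{E}T}\leq(1+\eta)^{(1+\eta)\mathbb{E}T}.
\]
By Markov's inequality,
\begin{equation}\label{eq:chernoff}
 \Pr\{T>(1+\eta)\mathbb{E}T+a\}\leq(1+\eta)^{-a}.
\end{equation}

Let $\sigma(z)=\max_uP_{UZ}(u,z)/g$, which is a probability distribution. For fixed $k,j,z^n$, the number $(V^{\ox n}R_{kj})(z^n)$ has mean $P_Z^{\ox n}(z^n)$. It is a sum of independent non-negative terms, one for each $u^n$, each at most $MNg^n\sigma^{\ox n}(z^n)$. If $\sigma^{\ox n}(z^n)=0$, the sum vanishes. Otherwise we rescale it and apply Eq.~\eqref{eq:chernoff} with $a=\eta/(MNg^n)$. By the union bound, except with the probability~\eqref{eq:fail}, all $k,j$ satisfy
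\[
 \frac{V^{\ox n}R_{kj}}{1+2\eta}\leq\nu:=\frac{(1+\eta)P_Z^{\ox n}+\eta\,\sigma^{\ox n}}{1+2\eta}.
\]

The difference between the two sides is a non-negative vector on $\cZ^n\subseteq\cX^n$. Add it to $R_{kj}/(1+2\eta)$ and call the result $Q_{kj}$. Since $V$ is the identity on $\cZ$, we get $V^{\ox n}Q_{kj}=\nu$. Thus every $Q_{kj}$ has total mass one and gives Eve the same state.
\end{IEEEproof}

The second lemma compares Bob's channel with a useless one, in the manner of~\cite{PV,HTW}. Under perfect privacy, the useless channel need only respect Eve's linear relations; she need not be able to simulate it. We write $\widetilde D_\alpha$ for the sandwiched R\'enyi divergence. It is additive, obeys data processing for $\alpha>1$, and tends to the relative entropy $D$ as $\alpha\to1$~\cite{MDSFT,Beigi}. Also, $\widetilde D_\infty(\rho\|\omega)=\log\inf\{\lambda:\rho\leq\lambda\omega\}$.

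\begin{lemma}[Comparison channels]\label{lem:meta}
Let $W$ be any cqq-wiretap channel. Let $\omega_x$ be states on $B$ such that $\sum_xk(x)\omega_x=0$ for all $k\in K$. Then every perfectly private code satisfies, for $1<\alpha\leq\infty$,
\[
 \log M\leq n\max_x\widetilde D_\alpha(\rho_x^B\|\omega_x)+\frac{\alpha}{\alpha-1}\log\frac1{\bar s}.
\]
In particular, $P_0(W)\leq\max_xD(\rho_x^B\|\omega_x)$.
\end{lemma}

\begin{IEEEproof}
Run the same code over the channel $x\mapsto\omega_x$. By Eq.~\eqref{eq:factor}, its average success probability is then $1/M$. The two joint states of message, input and output have the same classical marginal, so their divergence is at most $n\max_x\widetilde D_\alpha(\rho_x^B\|\omega_x)$. By data processing under the test for correct decoding, it is at least $\frac1{\alpha-1}\log(\bar s^{\alpha}M^{\alpha-1})$. The case $\alpha=\infty$ and the last claim follow by taking limits.
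\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:strong}]
We first show that every $P_{UX}$ satisfies
\begin{equation}\label{eq:direct}
 P_0(W)\geq A:=H_{\min}(U|Z)-S(U|B).
\end{equation}
We may assume $A>0$. Fix $0<\gamma<A/2$ and $0<\eta<1$, and set
\[
 N=\bigl\lceil e^{n(S(U|B)+\gamma)}\bigr\rceil,\qquad M=\bigl\lfloor e^{n(A-2\gamma)}\bigr\rfloor .
\]
Then $MNg^n\leq2e^{-n\gamma}$, so the probability~\eqref{eq:fail} tends to zero. By Lemma~\ref{lem:SW} below and Markov's inequality, for large $n$ we can choose $h$ with two properties. The conclusion of Lemma~\ref{lem:complete} holds, and Bob can estimate $U^n$ from $B^n$ and $h_2(U^n)$ with error probability at most $\eta$. Denote his estimate by $\widehat U^n$. For some $j$,
\[
 \Pr\{h_2(U^n)=j,\ \widehat U^n=U^n\}\geq\frac{1-\eta}{N}.
\]

Fix this $j$. Alice encodes the message $k$ by $Q_{kj}$. Bob performs the measurement belonging to $j$ and outputs $h_1(\widehat U^n)$. The code is perfectly private, and $Q_{kj}\geq R_{kj}/(1+2\eta)$ gives
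\[
 \bar s\geq\frac{N}{1+2\eta}\sum_k\Pr\{h(U^n)=(k,j),\ \widehat U^n=U^n\},
\]
which is at least $(1-\eta)/(1+2\eta)$. As $\eta$ and $\gamma$ are arbitrary, Eq.~\eqref{eq:direct} follows. Applying it to $W^{\ox n}$ proves ``$\geq$'' in Eq.~\eqref{eq:minent}.

For the converse, consider a perfectly private code with $\bar s\geq s$, and let $\nu=V^{\ox n}Q_u$, which is independent of $u$. Define
\[
 G_u=\{x^n:\tr\rho_{x^n}^{B^n}D_u\geq s/2\}.
\]
Since $s_u\leq Q_u(G_u)+s/2$, the average of $Q_u(G_u)$ is at least $s/2$. Hence the number $M'$ of messages with $Q_u(G_u)\geq s/4$ is at least $sM/4$.

Let $U$ be uniform on these messages, and draw $X^n$ from $Q_U$ conditioned on $G_U$. The conditioning may destroy perfect privacy, but it leaves $P_{Z^n|U=u}\leq(4/s)\nu$. Therefore
\[
 H_{\min}(U|Z^n)\geq\log M'-\log\tfrac4s\geq\log M-2\log\tfrac4s .
\]
Every input that now occurs is decoded correctly with probability at least $s/2$. After absorbing the unused POVM elements into one of the others, Lemma~\ref{lem:CDR} below gives
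\[
 S(U|B^n)\leq2\sqrt{n|B|\log\tfrac2s}+\log\tfrac2s .
\]
Combining the two bounds,
\[
\begin{split}
 \log M\leq{}&H_{\min}(U|Z^n)-S(U|B^n)\\
 &+2\sqrt{n|B|\log\tfrac2s}+3\log\tfrac4s .
\end{split}
\]
This proves ``$\leq$'' in Eq.~\eqref{eq:minent}. By the direct part, the difference of entropies is at most $nP_0(W)$, which proves Eq.~\eqref{eq:strong}. At a rate above $P_0(W)$, that inequality forces $\log(1/\bar s)$ to grow at least linearly in $n$. The statement about the limit follows with $s=1-\epsilon^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:det}]
Let $g=\min_{P_X}e^{-H_{\min}(Y|Z)}$. By the minimax theorem,
\[
 g=\max_T\min_x\sum_zV(z|x)\,T(f(x)|z),
\]
where $T$ ranges over stochastic guessing rules. For an optimal $T$, put
\[
 \omega_x=\sum_{y,z}V(z|x)T(y|z)\proj y .
\]
These states respect all relations in $K$, and $\rho_x^B\leq\omega_x/g$. Lemma~\ref{lem:meta} with $\alpha=\infty$ gives $M(n,\epsilon,0)\leq g^{-n}/(1-\epsilon^2)$.

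For the lower bound, choose $\eta>0$ with $(1+2\eta)^{-1}\geq\sqrt{1-\epsilon^2}$, and then $c\geq1$ with $c\,\eta\log(1+\eta)>\log(|\cZ|/g)$. Apply Lemma~\ref{lem:complete} with an optimal $P_X$, with $U=Y$, $N=1$ and
\[
 M=\lfloor g^{-n}/(cn)\rfloor .
\]
If this number is zero, use the one-message code instead. Otherwise the probability~\eqref{eq:fail} is less than one, so a suitable $h$ exists. Bob outputs $h_1(Y^n)$, and $\bar s\geq(1+2\eta)^{-1}$. In either case $M(n,\epsilon,0)\geq g^{-n}/(2cn)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pentagon}]
We use the cosets of Shannon's pentagon code~\cite{Shannon56}. Encode $u\in\mathbb{Z}_5$ as $(k,2k+u)$ with $k$ uniform, so that Bob recovers $u$ without error. The entries of Eve's two-qubit density matrix are averages over $k$ of
\[
 \tfrac14\zeta^{ak+b(2k+u)},\qquad a,b\in\{0,\pm1\}.
\]
Such an average vanishes unless $a+2b\equiv0\pmod5$, that is, unless $a=b=0$. Eve's state is therefore maximally mixed for every $u$. Products of this code give the lower bound.

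For the upper bound, we use the Fourier form of Lov\'asz's umbrella~\cite{Lovasz}:
\[
 \omega_x=\frac15\sum_y\left(1+\frac{\cos(2\pi(y-x)/5)}{\cos(\pi/5)}\right)\proj y .
\]
This is a state, because the cosine in the numerator is at least $-\cos(\pi/5)$. It is linear in $(1,\zeta^x,\zeta^{-x})$, so it respects $K$. Its entry at $y=x$ is $1/\sqrt5$, and Lemma~\ref{lem:meta} with $\alpha=\infty$ gives the claim.

Finally, $P(W)=\max_{P_X}S(X|E)$. By concavity and cyclic symmetry the uniform input is optimal, and it gives $\log5-\log2$.
\end{IEEEproof}

\begin{lemma}[Compression with side information~\cite{DW,RR}]\label{lem:SW}
Consider $n$ copies of a cq-state on $UB$, and a uniformly random function $h_2:\cU^n\to[N]$, where $N\geq e^{n(S(U|B)+\gamma)}$ and $\gamma>0$. There are measurements on $B^n$, depending on $h_2$ and on the value $h_2(U^n)$, which recover $U^n$ with expected error probability tending to zero.\hfill$\blacksquare$
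\end{lemma}

\begin{lemma}[{Cheng/Datta/Rouz\'e~\cite[Thm.~3]{CDR}}]\label{lem:CDR}
Let a uniform message $U$ be encoded stochastically into $X^n$ and sent through $W_B^{\ox n}$. Suppose that a POVM satisfies $\tr\rho_{x^n}^{B^n}D_u\geq c>0$ whenever $(u,x^n)$ has positive probability. Then
\[
 S(U|B^n)\leq2\sqrt{n|B|\log\tfrac1c}+\log\tfrac1c .\quad\blacksquare
\]
\end{lemma}

\section{Universal codes and regularization}
We now drop the simplicial hypothesis. Since the kernel $K$ changes under small perturbations of Eve's states, one might expect perfect privacy to require exact knowledge of them. In fact, a bound on the dimension of their span can be enough. Call a code \emph{$r$-universal} if it is perfectly private against $W_E^{\ox n}$ simultaneously for all cq-channels with $\rank W_E\leq r$.

\begin{theorem}\label{thm:universal}
Fix a cq-channel $W_B$ and an integer $r\geq1$.
\begin{enumerate}
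\item Every rate below $C(W_B)-\log r$ is achieved with vanishing error by $r$-universal codes. Hence every cqq-wiretap channel satisfies
\begin{equation}\label{eq:rank}
 P_0(W)\geq C(W_B)-\log\rank W_E .
\end{equation}
\item A positive rate is achievable by $r$-universal codes if and only if $\rank W_B>r$.
\item If Bob receives $x$ and $r$ divides $|\cX|$, the rate $\log(|\cX|/r)$ is optimal, even against one suitable eavesdropper. For $r=d^2$, she can be chosen with $|E|=d$.
\end{enumerate}
\end{theorem}

An eavesdropper of dimension $d$ thus costs at most $2\log d$ under perfect privacy, and can cost exactly that much. With a small leakage allowed, she costs at most $\log d$, by Eq.~\eqref{eq:P}.

The rank bound~\eqref{eq:rank} also lets us examine the regularization in Eq.~\eqref{eq:reg}. For an invertible operator $L$ on $E$, let $W^L$ be the channel with the same states for Bob and with the filtered states $L\rho_x^EL^\dagger/\tr L\rho_x^EL^\dagger$ for Eve. Write $\chi(\alpha,\beta)$ for the Holevo information of two equiprobable states.

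\begin{theorem}\label{thm:never}
Let $W$ be a cqq-wiretap channel.
\begin{enumerate}
\item If $P_0^{(1)}(W^{\ox n})=nP_0(W)$ for some $n$, then $P_0(W)\leq P_0(W^L)$ for every invertible $L$.
\item Let $\cX=\{0,1,*\}$, with $\rho_0^E\neq\rho_1^E$ and $\rho_*^E=(1-t)\rho_0^E+t\rho_1^E$, where $0<t<1$. Put $\beta_a=(1-a)\rho_0^B+a\rho_1^B$. If
\begin{equation}\label{eq:open}
 D(\rho_*^B\|\beta_a)<\chi(\rho_*^B,\beta_t)
\end{equation}
for some $0<a<1$, then
\[
 P_0^{(1)}(W^{\ox n})<nP_0(W)\quad\text{for every }n.
\]
\item Consider the degraded channels specified by three full-rank qubit states for Bob and a two-outcome measurement as the degrading map. The hypotheses of part 2 hold on a non-empty open set of them. The same is true with three strictly positive distributions on a ternary alphabet in place of the qubit states.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:universal}]
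We use Tverberg's theorem (Lemma~\ref{lem:tverberg} below), which has been applied in a similar way to quantum error correction~\cite{KLV} and to perfect secret sharing~\cite{Duality}. The point here is that treating all eavesdroppers at once increases the dimension by only a polynomial factor.

If $\rank W_E\leq r$, we can write $\rho_x^E=\sum_{j=1}^rA(j,x)G_j$ with real coefficients and Hermitian $G_j$. Then
\[
 W_E^{\ox n}(Q)=\sum_{j^n}\Bigl(\sum_{x^n}Q(x^n)\prod_iA(j_i,x_i)\Bigr)\bigotimes_iG_{j_i}.
\]
The product of coefficients depends only on the joint type of $(j^n,x^n)$. Define a vector $v(x^n)$ with one coordinate for each sequence $j^n$ and joint type $T$. That coordinate is one if $(j^n,x^n)$ has type $T$, and zero otherwise. The number of coordinates is
\[
 N\leq r^n(n+1)^{r|\cX|}.
\]
The vectors $v(x^n)$ do not depend on Eve. Two distributions with the same mean of $v$ have the same image under every $W_E^{\ox n}$ of the allowed rank.

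For $\gamma>0$, take a code for Bob with $J\geq e^{n(C(W_B)-\gamma)}$ words and vanishing maximal error~\cite{Holevo,SW}. By Lemma~\ref{lem:tverberg}, its words can be split into $M=\lceil J/(N+1)\rceil$ classes, supporting distributions $Q_1,\ldots,Q_M$ with the same mean of $v$. Bob decodes the word and reports its class. This proves part 1.

For part 2, if $\rank W_B\leq r$, then $W_E=W_B$ is allowed, and no positive rate is possible. Otherwise choose $r+1$ letters whose states for Bob are linearly independent. Let $Q_+$ and $Q_-$ be uniform on their even and odd permutations, respectively. Under the $(r+1)$-st tensor power of a linear map, $Q_+-Q_-$ is sent to a non-zero multiple of the exterior product of the images of these letters. This vanishes for every map of rank at most $r$, but not for $W_B$. Coding over the pair $Q_\pm$ gives a positive rate.

For part 3, split $\cX$ into $r$ classes of equal size, and let Eve receive one of $r$ linearly independent states according to the class. There are $d^2$ such states in dimension $d$. The channel is simplicial, with $Z$ the class of $X$, so Theorem~\ref{thm:det} gives $P_0(W)=\log(|\cX|/r)$.
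\end{IEEEproof}

Theorem~\ref{thm:never} rests on the following observation. Over $m$ blocks, Alice can bias her encoder so as to gain information of order $\sqrt m$, while restoring perfect privacy costs only $O(\log m)$. The biased distribution we use is the output distribution of van Dam's oracle interrogation with a single query~\cite{vanDam}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\{p(u),Q_u\}$ be a perfectly private ensemble on $\cX$, with all $p(u)>0$ and with $I(U:B)=P_0(W)$. Put
\[
 \tau_u=W_B(Q_u),\qquad\bar\tau=\sum_up(u)\tau_u,
\]
and $H_u=\log\tau_u-\log\bar\tau$, with logarithms taken on the supports. For any distributions $R_u$ with $\supp R_u\subseteq\supp Q_u$, private or not,
\begin{equation}\label{eq:stationary}
 \sum_up(u)\tr W_B(R_u)H_u=P_0(W).
\end{equation}
Moreover, the ensemble $\{p(u),R_u\}$ has $I(U:B)\geq P_0(W)$.
\end{lemma}

\begin{IEEEproof}
Let $\tau_u'$ be any states supported within the supports of the $\tau_u$. Denote their average by $\bar\tau'$ and their Holevo information by $I'$. Joint convexity of the relative entropy gives
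\begin{equation}\label{eq:tangent}
\begin{split}
 I'&-\sum_up(u)\tr\tau_u'H_u\\
 &=\sum_up(u)D(\tau_u'\|\tau_u)-D(\bar\tau'\|\bar\tau)\geq0.
\end{split}
\end{equation}
So the second claim follows from the first, which says that
\[
 \Delta:=\sum_up(u)\tr W_B(R_u-Q_u)H_u
\]
vanishes.

Suppose that $\Delta\neq0$. Choose a real $\theta$ with $\theta\Delta>0$ and put $d_u=\theta(R_u-Q_u)$. By the support assumption, we can take $|\theta|$ so small that all $Q_u\pm d_u$ are distributions. For $m\geq2$, consider the distribution
\[
 \mu(\xi)=2^{-m-1}\Bigl(1+\frac1{\sqrt m}\sum_i\xi_i\Bigr)^2
\]
on $\{\pm1\}^m$. It satisfies $\mathbb{E}_\mu\xi_i=1/\sqrt m$. Being a polynomial of degree two, it also satisfies $\mathbb{E}_\mu\prod_{i\in J}\xi_i=0$ whenever $|J|>2$. Define input distributions on $\cX^m$ by
\[
 \widetilde Q_{u^m}=\mathbb{E}_\mu\bigotimes_{i=1}^m(Q_{u_i}+\xi_id_{u_i}).
\]

The $i$-th marginal of $\widetilde Q_{u^m}$ is $Q_{u_i}+d_{u_i}/\sqrt m$. Apply Eq.~\eqref{eq:tangent} with prior $p^{\ox m}$ and reference states $\bigotimes_i\tau_{u_i}$. Its linear term depends only on these marginals, so the new ensemble has
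\[
 I(U^m:B^m)\geq mP_0(W)+\theta\Delta\sqrt m .
\]

On Eve's side, $\sigma=W_E(Q_u)$ is independent of $u$. When we expand $\widetilde Q_{u^m}$, only terms with at most two factors $d_{u_i}$ survive. The image of each such term equals $\sigma$ in all but at most two positions. With $r=\rank W_E$, Eve's states therefore span a space of dimension at most $\binom m2r^2\leq(mr)^2$.

Any code for the wiretap channel $u^m\mapsto W^{\ox m}(\widetilde Q_{u^m})$ is also a code for $W^{\ox m}$. Applying Eq.~\eqref{eq:rank} to that channel gives
\[
 mP_0(W)\geq mP_0(W)+\theta\Delta\sqrt m-2\log(mr),
\]
which is false for large $m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:never}]
For part 1, let a perfectly private ensemble $\{p(u),Q_u\}$ on $\cX^n$ attain $nP_0(W)$, and let $\sigma$ be Eve's common state. Define
\[
 R_u(x^n)=\frac{Q_u(x^n)\prod_i\tr L\rho_{x_i}^EL^\dagger}{\tr L^{\ox n}\sigma L^{\dagger\ox n}} .
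\]
This is a distribution with the same support as $Q_u$. Over the channel $W^L$, it gives Eve the normalization of $L^{\ox n}\sigma L^{\dagger\ox n}$, which does not depend on $u$. The ensemble $\{p(u),R_u\}$ therefore has $I(U:B^n)\leq nP_0(W^L)$. By Lemma~\ref{lem:rigid}, applied to $W^{\ox n}$, it also has $I(U:B^n)\geq nP_0(W)$.

For part 2, only $K$ matters, so we may take Eve's states to be $\proj0$, $\proj1$ and $\operatorname{diag}(1-t,t)$. A suitable diagonal $L$ fixes the first two and replaces $t$ by $a$. Lemma~\ref{lem:meta}, with comparison states $\rho_0^B,\rho_1^B,\beta_a$, gives
\[
 P_0(W^L)\leq D(\rho_*^B\|\beta_a).
\]
On the other hand, the letter $*$ and the $t$-mixture of $0$ and $1$ form a perfectly private pair for $W$. Hence $P_0(W)\geq\chi(\rho_*^B,\beta_t)>P_0(W^L)$, and part 1 excludes equality at every $n$.

For part 3, start with distinct full-rank states $\rho_0^B,\rho_1^B$, and take $a=\frac12$, $t=\frac14$ and $\rho_*^B=\beta_{1/2}$. Then Eq.~\eqref{eq:open} holds, with zero on the left. It persists when we move $\rho_*^B$ slightly off the line through the other two states, making all three linearly independent.

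There is now a Hermitian $H$ with expectations $0,1,t$ in these three states. For small $\eta>0$, the operators $\frac12 I\pm\eta H$ form a measurement, whose outcome is an eavesdropper of the required kind. The parameter $t$ and both sides of Eq.~\eqref{eq:open} depend continuously on the states and the measurement near this point, so the hypotheses hold in a neighbourhood. The same argument applies to diagonal $3\times3$ matrices.
\end{IEEEproof}

\begin{lemma}[Tverberg~\cite{Tverberg}]\label{lem:tverberg}
Any family of at least $(M-1)(N+1)+1$ points of $\mathbb{R}^N$, not necessarily distinct, can be partitioned into $M$ classes whose convex hulls have a common point.\hfill$\blacksquare$
\end{lemma}

\section{Discussion}
The edge $\delta=0$ of Winter's triangle has a capacity of its own, which can lie strictly between zero and $P(W)$. For simplicial channels and for the pentagon, we have moved the threshold of the strong converse on this edge from $P(W)$, as given by~\cite{Winter,CHT}, to the optimal value $P_0(W)$.

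A small classical example shows the change from entropy to min-entropy. Let Bob receive one of four letters without noise. Let Eve receive a bit that equals one with probability $0$, $a$, $1-a$ or $1$, according to the letter, where $0<a<\frac12$. With $H_2$ the binary entropy,
\[
 P(W)=\log\bigl(1+e^{H_2(a)}\bigr),\quad P_0(W)=\log\bigl(1+\tfrac1{1-a}\bigr).
\]
The first value is the maximum of $H(X|Z)$. The second follows from Theorem~\ref{thm:det}. Input weights proportional to $(1-a,1,1,1-a)$ give the guessing probability $g=\frac{1-a}{2-a}$. Eve attains $g$ on every letter by guessing the endpoint indicated by her bit with probability $g$, and its neighbour otherwise.

Degradedness, which makes $P(W)$ single-letter, does not have that effect on Eq.~\eqref{eq:reg}. The channels of Theorem~\ref{thm:never}, part 3, are simplicial, so they obey a strong converse at a rate which no finite-block perfectly private ensemble attains. That theorem concerns the particular expression~\eqref{eq:reg} and does not exclude single-letter formulas of another kind, such as the one in Theorem~\ref{thm:det}.

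We have not proved a strong converse for all channels. In general, Eq.~\eqref{eq:fano} and Eq.~\eqref{eq:rank}, the latter combined with the strong converse for $C(W_B)$~\cite{ON,Winter99}, give only
\[
\begin{split}
 &\limsup_{n\to\infty}\frac1n\log M(n,\epsilon,0)\\
 &\qquad\leq\min\Bigl\{\frac{P_0(W)}{1-\epsilon^2},\ P_0(W)+\log\rank W_E\Bigr\}.
\end{split}
\]
The obstacle is the completion step in Lemma~\ref{lem:complete}. Without a simplex, a positive residual on Eve's side need not be a mixture of states that Alice can produce. We leave open whether the limiting rate can then depend on $\epsilon$.

A concrete test case is the regular heptagon in place of the pentagon. Tverberg's theorem in the plane, and the comparison states of Theorem~\ref{thm:pentagon} with $7$ in place of $5$, give
\[
 \log3\leq P_0(W)\leq\log\frac{7\cos(\pi/7)}{1+\cos(\pi/7)} .
\]
The upper bound is the logarithm of the Lov\'asz number of the $7$-cycle, and we do not know whether it is attained.

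\end{document}
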